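# Spectral Barriers: Unconditional Convergence of Networks with Preconditioning Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Schwing and Sun proved that gradient descent on a deep linear pyramid network converges geometrically for as long as all weights remain well conditioned. They left open whether their preconditioning (PC) layers maintain this condition. We show that the critical points of the preconditioning polynomial are barriers for the singular values. This gives geometric convergence for all iterations, with no assumption on the trajectory and no large width, for linear networks and for smooth nonlinear pyramid networks. Degree 9 suffices for any full-rank initial point. For $L$ layers with initial condition number $\kappa$, degree $O(\kappa\log(\kappa L))$ replaces the product of squared condition numbers in the iteration bound by their sum. We give lower bounds for both the degree and the iteration count.

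## 1 Introduction

Theorem 1 of Fang et al. (2021) concerns a deep linear pyramid network whose data matrix $X$ has $n$ independent columns. Suppose the singular values of each weight $W_l$ stay in $[\mu_l,\tau_l]$ during the first $K$ steps of gradient descent (GD). Then the loss decreases geometrically during those steps. With $\kappa_l=\tau_l/\mu_l$, the associated iteration estimate for accuracy $\xi$ is
$$L\sqrt n\,\kappa(X)^2\,(\kappa_1\cdots\kappa_L)^2\log(1/\xi).\tag{1}$$
This motivates the PC layer, which applies an odd polynomial $g$ to a spectrally normalized weight. The theorem gives no bound on $K$, and it does not cover networks with PC layers.

For plain networks the assumption cannot be deleted. Take scalar weights $W_l(0)=1$ with $X=1$ and label $Y=-1$. Gradient flow keeps the weights equal and positive, so the error never falls below $1$.

We show that PC layers remove the assumption. Our contributions are as follows.

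- **No trajectory assumption.** If the initial singular values lie between two critical points of $g$, and $g$ is positive there, then $K=\infty$ (Theorems 1 and 2). The result covers smooth nonlinear networks. For linear networks it allows arbitrary data.
- **A sum instead of a product.** Explicit polynomials give an iteration bound proportional to $\sum_l\kappa_l^2$, where $\kappa_l$ is measured at initialization only (Corollary 1). This also holds when spectral normalization (SN) is recomputed and differentiated at every step (Theorem 3).
- **Lower bounds.** Degree of order $\kappa\log L$ is necessary for a bound polynomial in depth, and the sum is tight for our polynomials (Theorem 4).

## 2 Related Works

We group earlier work into deep linear networks, nonlinear networks, and reparameterized weights. Table 1 compares the closest guarantees.

| Result | Network | Initial point | Assumed during training |
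|---|---|---|---|
| Fang et al. (2021); Wang et al. (2026) | linear pyramid | full rank | bounded spectra |
| Arora et al. (2019a) | linear | nearly balanced, small loss | nothing |
| Hu et al. (2020) | wide linear | random orthogonal | nothing |
| Qin et al. (2023) | orthonormal linear | near an optimum | nothing |
| Nguyen & Mondelli (2020) | nonlinear pyramid | data-dependent condition | nothing |
| **This paper** | **linear or nonlinear pyramid with PC** | **full rank** | **nothing** |

Table 1: Guarantees of geometric convergence.

**Deep linear networks.** Shamir (2019) showed that training can take time exponential in the depth. Wang et al. (2026) apply PC layers to language models, and their convergence theorem keeps the assumption of bounded spectra. Zhang & Peyré (2026) obtain unconditional rates for two layers from conservation laws. Their extension to deep residual networks assumes a bound along the trajectory.

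**Nonlinear networks.** Our gradient lower bound follows Nguyen & Hein (2017) and Nguyen & Mondelli (2020). The latter paper and Chatterjee (2022) maintain such a bound by choosing special initial points. Converting it into a geometric rate and a finite path length is standard (Polyak, 1963; Oymak & Soltanolkotabi, 2019).

**Reparameterized weights.** Huang et al. (2020) orthogonalize weights by a Newton iteration inside the network. Qin et al. (2023) leave one layer of an orthonormal network unconstrained, and we likewise leave one layer free. The scalar version of our barrier is familiar from diagonal networks (Woodworth et al., 2020). Claim 3.2 is a matrix analogue of the norm growth of scale-invariant weights (Salimans & Kingma, 2016; Arora et al., 2019b). The main new ingredient is Lemma 1, a barrier estimate for discrete, noncommuting updates that needs no gap between singular values.

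## 3 Basics: Setting and Barrier Lemma

This section describes the model and bounds how far one step can move the spectrum.

### 3.1 Setting

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\sigma(W)$ for the set of singular values. For a thin SVD $W=U\Sigma V^T$, let $f(W)=Uf(\Sigma)V^T$. For an odd polynomial $g(x)=xp(x^2)$ this equals $p(WW^T)W$.

Let $L\ge2$, $X\in\mathbb R^{d_0\times n}$, $Y\in\mathbb R^{d_L\times n}$, and $\theta=(W_1,\dots,W_L)$ with $W_l\in\mathbb R^{d_l\times d_{l-1}}$. Define
$$F=A_L\phi(A_{L-1}\cdots\phi(A_1X)),\qquad e=F-Y,\qquad\mathcal L=\tfrac12\|e\|^2,\qquad G_l=\partial\mathcal L/\partial A_l.$$
One layer is plain, $A_r=W_r$. The others are PC layers, $A_l=g_l(W_l)$. In this model any normalization is done once, at initialization. Theorem 3 treats SN at every step.

**Assumption 3.1** *(Pyramid net) One of the following holds.*

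*(i) Linear case: $\phi$ is the identity, $X\ne0$, $d_0\le\dots\le d_{r-1}$ and $d_r\ge\dots\ge d_L$. Set $\alpha=1$, $\nu=0$ and $\tau_0=\|X\|_2$.*

*(ii) Nonlinear case: $\phi\in C^2$ acts entrywise, with $\phi(0)=0$, $0<\alpha\le\phi'\le1$ and $|\phi''|\le\nu$. The columns of $X$ are independent, $r=1$, and $d_1\ge\dots\ge d_L$. Set $\tau_0=\|X\|$.*

Let $\mu_0$ be the smallest nonzero singular value of $X$. In case (i) we project the rows of $Y$ onto the row space of $X$. This shifts $\mathcal L$ by a constant and changes no gradient.

**Definition 3.1** *(Band) Let $0<a<b$ and $1\le b\le2$. An odd polynomial $g$ has band $[a,b]$ if $g'(a)=g'(b)=0$ and $g>0$ on $[a,b]$.*

The polynomials of degree 5, 7 and 9 used by Fang et al. have bands. They are positive on $(0,1.1]$. Their derivatives change sign in $(0.8,0.85)$, $(0.6,0.65)$ and $(0.5,0.52)$ respectively, and each derivative also changes sign in $(1,1.1)$.

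For any $0<a<1$, the degree-9 polynomial
$$g(x)=\int_0^x(t^2-a^2)^2(t^2-1)^2\,dt\tag{2}$$
has band $[a,1]$. Every normalized full-rank matrix therefore has its spectrum in such a band.

### 3.2 One Step near a Barrier

For $W=U\Sigma V^T$, let $S(\Delta)$ be the symmetric part of $U^T\Delta V$. Divided differences are written $f[x,y]$ and $f[x,y,z]$. The next three claims are proved in Section 7.

**Claim 3.1** *(Derivatives) Let $f$ be a polynomial and $I=[x_0,x_1]$ with $x_0>0$. Put*
$$m_1=\max_{x\in I}\max\{|f'(x)|,|f(x)/x|\},\qquad m_2=\max\{\tfrac12\max_I|f''|,\ 2m_1/x_0\}.$$
*If $\sigma(W)\subset I$, the derivative $Df(W)$ is self-adjoint, has norm at most $m_1$, and satisfies*
$$S(Df(W)[\Delta])_{ij}=f[\sigma_i,\sigma_j]\,S(\Delta)_{ij}.\tag{3}$$
*If $\sigma(W+t\Delta)\subset I$ for $0\le t\le1$, then $\|f(W+\Delta)-f(W)-Df(W)[\Delta]\|\le\sqrt2\,m_2\|\Delta\|^2$.*

**Claim 3.2** *(Spectrum after a step) If $N=\Sigma+S(\Delta)$ is positive definite, then*
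$$\sigma_{\min}(W+\Delta)\ge\lambda_{\min}(N),\qquad\sigma_{\max}(W+\Delta)^2\le\lambda_{\max}(N)^2+\|\Delta\|^2.$$

**Claim 3.3** *(Gradient lower bound) Under Assumption 3.1,*
$$\|G_r\|\ge\mu_0\alpha^{L-1}\Big(\prod_{l\ne r}\sigma_{\min}(A_l)\Big)\|e\|.$$

For $g$ with band $[a,b]$ and a margin $0<h\le a/4$, define
$$I=[a/2,\,b+a/2],\qquad\zeta=\max_I|g''|,\qquad\vartheta=\max_{[a-h,a]\cup[b,b+h]}|g''|.\tag{4}$$
We measure the excursion from the band by
$$\rho(W)=\max\{0,\ a-\sigma_{\min}(W),\ \sigma_{\max}(W)-b\}.$$

**Lemma 1** *Let $\rho(W)\le h$, $\eta>0$ and $\Delta=-\eta\,Dg(W)[G]$, where $G$ is any matrix. If $\|\Delta\|\le a/4$ and $\eta\zeta\|G\|\le1$, then*
$$\rho(W+\Delta)\le(1+\eta\vartheta\|G\|)\,\rho(W)+\eta^2\zeta^2\|G\|^2+\|\Delta\|^2.$$

**Proof of Lemma 1:** Put $\hat G=S(G)$. By (3), the matrix $N$ of Claim 3.2 has entries $\Sigma_{ij}-\eta\,g[\sigma_i,\sigma_j]\hat G_{ij}$. It is positive definite, since $\sigma_{\min}(W)\ge3a/4>\|\Delta\|$.

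Let $\lambda$ be either extreme singular value of $W$, and put $n_i=|\sigma_i-\lambda|\le4$. A divided difference is an average of $g'$, so
$$|g[\sigma_i,\sigma_j]-g'(\lambda)|\le\zeta(n_i+n_j)/2.$$
For a unit vector $z$, put $t=\sum_in_iz_i^2$. By Cauchy–Schwarz,
$$\eta\Big|\sum_{i,j}\big(g[\sigma_i,\sigma_j]-g'(\lambda)\big)\hat G_{ij}z_iz_j\Big|\le\eta\zeta\|G\|\Big(\sum_in_i^2z_i^2\Big)^{1/2}\le2\eta\zeta\|G\|\sqrt t\le t+\eta^2\zeta^2\|G\|^2.$$
Now $z^T\Sigma z$ equals $\lambda+t$ when $\lambda=\sigma_{\min}$, and $\lambda-t$ when $\lambda=\sigma_{\max}$. The terms $t$ cancel, giving
$$\begin{aligned}\lambda_{\min}(N)&\ge\sigma_{\min}-\eta|g'(\sigma_{\min})|\,\|G\|-\eta^2\zeta^2\|G\|^2,\\ \lambda_{\max}(N)&\le\sigma_{\max}+\eta|g'(\sigma_{\max})|\,\|G\|+\eta^2\zeta^2\|G\|^2.\end{aligned}$$

If $\sigma_{\min}\ge a$, then $g'(a)=0$ and $\eta\zeta\|G\|\le1$ give $\eta|g'(\sigma_{\min})|\|G\|\le\sigma_{\min}-a$. If $\sigma_{\min}<a$, then $|g'(\sigma_{\min})|\le\vartheta\rho(W)$. The same two cases apply at $b$. Hence the eigenvalues of $N$ lie in $[a-\rho',b+\rho']$, where
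$$\rho'=(1+\eta\vartheta\|G\|)\rho(W)+\eta^2\zeta^2\|G\|^2.$$
Finally apply Claim 3.2, using $\sqrt{y^2+\|\Delta\|^2}\le y+\|\Delta\|^2$ for $y=b+\rho'\ge1$. □

## 4 Convergence of Gradient Flow

We begin with continuous time, where the barrier is exact. For $l\ne r$, let $g_l$ have band $[a_l,b_l]$, and define
$$\mu_l=\min_{[a_l,b_l]}g_l,\qquad\tau_l=\max\{1,\max_{[a_l,b_l]}g_l\},\qquad\gamma=\mu_0\alpha^{L-1}\prod_{l\ne r}\mu_l.$$
Products and sums over $l$ range over $1,\dots,L$.

**Theorem 1** *Suppose Assumption 3.1 holds and $\sigma(W_l(0))\subset[a_l,b_l]$ for $l\ne r$. Let $W_r(0)$ and $Y$ be arbitrary. Then the flow $\dot\theta=-\nabla\mathcal L(\theta)$ satisfies, for all $t\ge0$,*
$$\sigma(W_l(t))\subset[a_l,b_l]\quad(l\ne r),\qquad\|e(t)\|\le\exp(-\gamma^2t)\|e(0)\|.$$

The invariance holds for any loss and any architecture, including a discriminator in a min-max game.

**Lemma 2** *Let $g$ have band $[a,b]$, and let $\dot W=-Dg(W)[G(t)]$ with $G$ measurable and locally bounded. If $\sigma(W(0))\subset[a,b]$, then $\sigma(W(t))\subset[a,b]$ for all $t\ge0$.*

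**Proof of Lemma 2:** The function $\rho$ is 1-Lipschitz. For almost every $t$ we have $W(t+\eta)=W(t)-\eta Dg(W(t))[G(t)]+o(\eta)$. Lemma 1 with $h=a/4$ and $\eta\to0$ gives $\frac d{dt}\rho\le\vartheta\|G\|\rho$ almost everywhere, as long as $\rho\le h$. Since $\rho(W(0))=0$, Grönwall's inequality gives $\rho\equiv0$. □

**Proof of Theorem 1:** The bound $\int\|\dot\theta\|^2dt\le\mathcal L(\theta(0))$ excludes blow-up in finite time. Lemma 2 applies to each PC layer. Claim 3.3 then gives $\frac d{dt}\|e\|^2=-2\|\nabla\mathcal L\|^2\le-2\gamma^2\|e\|^2$. □

## 5 Convergence of GD: Theorems and Discussion

We now consider $\theta(k+1)=\theta(k)-\eta\nabla\mathcal L(\theta(k))$. We state the results, discuss their assumptions, and then give the proofs.

For each $l\ne r$, choose a margin $0<h_l\le a_l/4$ so small that
$$(1-\tfrac1{4L})\mu_l\le g_l\le(1+\tfrac1{4L})\tau_l\quad\text{on }[a_l-h_l,b_l+h_l].\tag{5}$$
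Define $I_l,\zeta_l,\vartheta_l$ by (4). Choose $c_l\ge1/a_l$ so large that
$$|g_l(x)/x|,\ |g_l'(x)|\le3\tau_lc_l,\qquad|g_l''(x)|\le\tau_lc_l^2\qquad(x\in I_l).\tag{6}$$
These constants do not depend on the data. Finally, put
$$\begin{gathered}E_0=\|e(0)\|,\qquad\tau_r=\max\{1,\|W_r(0)\|_2+4E_0/\gamma\},\qquad c_r=1/\tau_r,\\ M=\tau_0\tau_1\cdots\tau_L,\qquad B=M^2(1+L\nu E_0)+ME_0,\qquad C=\sum_lc_l^2,\\ \mu=\gamma^2/4,\qquad\beta=256BC.\end{gathered}\tag{7}$$

**Theorem 2** *Suppose Assumption 3.1 holds and $\sigma(W_l(0))\subset[a_l,b_l]$ for $l\ne r$. Let $W_r(0)$ and $Y$ be arbitrary. Choose $0<\eta\le1/\beta$ with*
$$\eta E_0^2\big(1+4\zeta_l^2M^2/\mu\big)\le h_l\exp(-4\vartheta_lME_0/\mu)\qquad(l\ne r).\tag{8}$$
*Then for every $k\ge0$,*
$$\sigma(W_l(k))\subset[a_l-h_l,b_l+h_l]\quad(l\ne r),\qquad\|W_r(k)\|_2\le\tau_r,\tag{9}$$
$$\|e(k+1)\|^2\le(1-\eta\mu)\|e(k)\|^2,\tag{10}$$
*and $\theta(k)$ converges to a global minimizer.*

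**Remark 1:** Suppose $g_l''$ also vanishes at $a_l$ and $b_l$, as in (2). Then $\vartheta_l\le h_l\max_{I_l}|g_l'''|$. A margin of order at most $\mu/(ME_0)$ makes the exponential in (8) a constant, so $1/\eta$ can be taken polynomial in $M$, $E_0$ and $1/\mu$. For simple critical points, such as those of the polynomials of Fang et al., the exponential factor remains in our stepsize.

A higher degree removes the product over layers from the rate. We use the following variant of the classical polynomial approximation of the sign function (see Eremenko & Yuditskii, 2007).

**Claim 5.1** *For $0<a\le1/3$ and $0<\epsilon<1$, there is an increasing odd polynomial $g_{a,\epsilon}$ of degree $O(a^{-1}\log\frac1{a\epsilon})$ with $g_{a,\epsilon}(1)=1$. Its first two derivatives vanish at $a$ and at $1$. Its first three derivatives are at most $\epsilon$ in absolute value on $[a/2,2]$.*

**Corollary 1** *Suppose Assumption 3.1 holds. For $l\ne r$, let $W_l(0)$ be any full-rank matrix with $\|W_l(0)\|_2=1$, and let $\kappa_l$ be its condition number. Take $g_l=g_{1/(3\kappa_l),\epsilon}$ with $\epsilon\le1/(8L)$, and put*
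$$\chi=M^2/\mu=\Theta\big((\tau_0/\mu_0)^2\,\tau_r^2\,\alpha^{-2(L-1)}\big).$$
*Then GD with a suitable constant stepsize reaches $\|e(k)\|\le\xi E_0$, for $0<\xi\le1/2$, within*
$$O\Big(\chi\Big[(1+L\nu E_0)\sum_{l\ne r}\kappa_l^2+\epsilon^2\chi^2\Big]\log\frac1\xi\Big)$$
*iterations. All implied constants are absolute.*

**Remark 2:** With $\epsilon=1/(8L)$, the degree is $O(\kappa_l\log(\kappa_lL))$, independent of the data and the widths. If also $\epsilon\le1/\chi$, the bound for linear networks becomes
$$O\Big(\kappa(X)^2\,\tau_r^2\sum_{l\ne r}\kappa_l^2\,\log\frac1\xi\Big),\qquad\kappa(X)=\tau_0/\mu_0.\tag{11}$$
Here $\tau_r$ is bounded independently of the depth, because $E_0\le\|Y\|+\|W_r(0)\|_2\|X\|$. For $\kappa_l=2$, the estimate (1) grows like $L4^L$, while (11) grows like $L$.

**Spectral normalization at every step.** Fang et al. use $A_l=g_l(W_l/s)$ and recompute $s=\|W_l\|_2$ during training, following Miyato et al. (2018). Backpropagation then uses the Jacobian
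$$J_l[\Delta]=s^{-1}Dg_l(W_l/s)\big[\Delta-(u^T\Delta v)W_l/s\big],\tag{12}$$
where $(u,v)$ is a top singular pair. The update is $W_l\leftarrow W_l-\eta J_l^*[G_l]$. The loss need not be differentiable when the top singular value is repeated, and we allow any choice of $(u,v)$.

**Theorem 3** *Take the network and initial point of Corollary 1, with SN recomputed at every step in the layers $l\ne r$. Evaluate $\gamma$ and (7) with $\mu_l=\tau_l=1$ and $c_l=\kappa_l$ for $l\ne r$. Let $d=\max_ld_l$, and take*
$$g_l=g_{1/(3\kappa_l),\epsilon},\qquad\epsilon=\frac{\mu}{8L\sqrt d\,\beta},\qquad\eta=\frac1\beta.$$
*Then for all $k\ge0$, inequality (10) holds and $\sigma(W_l(k))\subset[\frac3{4\kappa_l},1+\frac1{4\kappa_l}]$ for $l\ne r$. The degrees are $O(\kappa_l\log(d\beta/\mu))$. For linear networks the iteration bound (11) holds.*

**Assumption of one plain layer:** If every layer has its spectrum in a fixed band, the network has bounded gain and cannot fit arbitrary labels. The plain layer supplies the scale. It needs no rank assumption, and all layers are trained with the same stepsize.

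**Scope of the results:** The nonlinear case requires a smooth activation, so it excludes the exact leaky ReLU. Its bound is polynomial in the depth when $\alpha=1-O(1/L)$, and contains a factor $\alpha^{-O(L)}$ in general. Theorem 3 assumes exact spectral norms. The low-degree polynomials of Fang et al. are covered by Theorems 1 and 2, but not by Theorem 3.

### 5.1 A Descent Lemma for Both Models

Let $J_l$ be the Jacobian used for layer $l$. Write $\nabla=(J_l^*[G_l])_l$ and $\Delta=-\eta\nabla$. Given $\delta\ge0$, call $\theta$ *regular* if the following hold for every $l$.

- **(R1)** $\|A_l\|_2\le(1+\frac1{4L})\tau_l$, and $\sigma_{\min}(A_l)\ge(1-\frac1{4L})\mu_l$ if $l\ne r$.
- **(R2)** $J_l$ has norm at most $3\tau_lc_l$. Every change $Z$ of $W_l$ with $c_l\|Z\|\le1/12$ produces a change $P_l$ of $A_l$ with
$$\|P_l\|\le3\tau_lc_l\|Z\|,\qquad\|P_l-J_l[Z]\|\le\tau_l\big(2\delta c_l\|Z\|+17c_l^2\|Z\|^2\big).$$

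A plain layer always satisfies (R2) with $c_l=1/\tau_l$. We need one more bound, also proved in Section 7.

**Claim 5.2** *(Smoothness) Suppose (R1) holds and $\|e\|\le E_0$. Then $\|G_l\|\le2M\|e\|/\tau_l$. If each $A_l$ changes by $P_l$ and $z=\sum_l\|P_l\|/\tau_l\le1/4$, the loss increases by at most $\sum_l\langle G_l,P_l\rangle+2Bz^2$.*

**Lemma 3** *Let $\delta\le\mu/\beta$ and $\eta\le1/\beta$. Suppose $\theta(0),\dots,\theta(K)$ are regular. Then (10) holds and $c_l\|\Delta_l(k)\|\le1/12$ for $k\le K$. Moreover, with sums over $0\le k\le K$,*
$$\begin{gathered}\sum\|\Delta\|\le\frac{4E_0}\gamma,\qquad\sum\|\Delta\|^2\le\eta E_0^2,\\ \sum\eta\|G_l\|\le\frac{4ME_0}\mu,\qquad\sum\eta^2\|G_l\|^2\le\frac{4\eta M^2E_0^2}\mu.\end{gathered}\tag{13}$$

**Proof of Lemma 3:** Assume inductively that $\|e\|\le E_0$ at step $k$. Claim 3.3, Claim 5.2 and regularity give
$$\sqrt\mu\,\|e\|\le\|\nabla\|\le6M\sqrt C\,\|e\|.$$
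Thus $\sqrt C\|\Delta\|\le6\eta CME_0\le1/12$. So (R2) applies, and $z\le3\sqrt C\|\Delta\|\le1/4$. Claim 5.2 and (R2) yield
$$\mathcal L(\theta+\Delta)-\mathcal L(\theta)\le-\eta\|\nabla\|^2+4\delta M\sqrt C\,\|e\|\|\Delta\|+(34ME_0+18B)\,C\|\Delta\|^2.$$

The last term is at most $\frac{52}{256}\eta\|\nabla\|^2$. Since $\gamma\le Mc_r$, we have $\mu\le\beta$, and therefore $\delta\le\sqrt{\mu/\beta}$. The middle term is then at most $4M\sqrt{C/\beta}\,\eta\|\nabla\|^2\le\frac14\eta\|\nabla\|^2$. Consequently
$$\|e(k+1)\|^2\le\|e(k)\|^2-\eta\|\nabla\|^2.$$
This proves (10), closes the induction, and gives the second bound in (13).

It also gives $\|e(k)\|-\|e(k+1)\|\ge\frac12\sqrt\mu\,\eta\|\nabla\|$, which sums to the first bound. The last two bounds follow from $\|G_l\|\le2M\|\nabla\|/\sqrt\mu$. □

**Remark 3:** This proof works for any $\tau_r\ge1$ for which (R1) holds. With all layers plain, it recovers Theorem 1 of Fang et al. up to absolute constants, without the condition $n\le d_0$.

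### 5.2 Proof of Theorem 2

We first check that any point satisfying (9) is regular with $\delta=0$. Condition (R1) follows from (5). For $l\ne r$ and $c_l\|Z\|\le1/12$ we have $\|Z\|\le a_l/12$, so the spectra along the segment from $W_l$ to $W_l+Z$ lie in $I_l$. By (6), Claim 3.1 applies with $m_1\le3\tau_lc_l$ and $m_2\le12\tau_lc_l^2$. Since $12\sqrt2<17$, this gives (R2).

Suppose (9) holds for $k\le K$, so that Lemma 3 applies. The first bound in (13) gives $\|W_r(K+1)\|_2\le\tau_r$.

For $l\ne r$ and $k\le K$, we have $\|\Delta_l\|\le a_l/12$ and $\eta\zeta_l\|G_l\|\le2\eta c_l^2ME_0\le1$. We may therefore iterate Lemma 1, starting from $\rho(W_l(0))=0$:
$$\begin{aligned}\rho(W_l(K+1))&\le\exp\Big(\vartheta_l\sum_k\eta\|G_l\|\Big)\sum_k\big(\eta^2\zeta_l^2\|G_l\|^2+\|\Delta_l\|^2\big)\\&\le\exp(4\vartheta_lME_0/\mu)\;\eta E_0^2\big(1+4\zeta_l^2M^2/\mu\big)\le h_l.\end{aligned}$$
The second line uses (13) and (8).

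By induction, (9) and (10) hold for all $k$. The path has finite length by (13), so it converges, and its limit has $e=0$. □

### 5.3 Proof of Corollary 1

The band of $g_l$ is $[a_l,1]$ with $a_l=1/(3\kappa_l)$. On $I_l$ we have $|g_l-1|\le\epsilon$. Hence $\tau_l=1$ and $\prod_{l\ne r}\mu_l\in[7/8,1]$. Condition (5) holds for every $h_l\le a_l/4$, and (6) holds with $c_l=3\kappa_l$.

Furthermore $\zeta_l\le\epsilon$ and $\vartheta_l\le\epsilon h_l$. Also $E_0\le M$, because $M=\tau_0\tau_r$ and $\gamma\le\tau_0$.

Choose $h_l=\min\{a_l/4,\,1/(4\epsilon\chi)\}$, so that $4\vartheta_lME_0/\mu\le1$. Theorem 2 then applies with
$$\eta=\min\Big\{\frac1\beta,\ \min_{l\ne r}\frac{h_l}{3M^2(1+4\epsilon^2\chi)}\Big\}.$$
The first candidate gives $1/(\eta\mu)=O\big(\chi(1+L\nu E_0)\sum_{l\ne r}\kappa_l^2\big)$. Each other candidate gives
$$1/(\eta\mu)\le3\chi(1+4\epsilon^2\chi)(12\kappa_l+4\epsilon\chi)=O\big(\chi(\kappa_l^2+\epsilon^2\chi^2)\big).$$
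The result follows from (10). □

### 5.4 Proof of Theorem 3

Put $\delta=3\epsilon\sqrt d\le\mu/\beta\le1$. Fix $l\ne r$ and drop the index. Suppose $\sigma(W)\subset[\frac3{4\kappa},1+\frac1{4\kappa}]$. Within distance $1/(12\kappa)$ of $W$, spectra lie in $[\frac2{3\kappa},\frac43]$ and normalized spectra lie in $[\frac1{2\kappa},1]$. In particular (R1) holds for this layer.

On this neighborhood write
$$g(W/s)=Q(W)+f(W/s),\qquad Q(W)=UV^T,\quad f=g-1.$$
Apply Claim 3.1 to the constant function $1$. The derivative $DQ$ has norm at most $2\kappa$, the Taylor remainder of $Q$ is at most $17\kappa^2\|Z\|^2$, and $S(DQ[G])=0$ for all $G$.

On $[\frac1{2\kappa},1]$ we have $|f|,|f'|\le\epsilon$. So $Df(W/s)$ has norm at most $\epsilon s/\sigma_{\min}(W)$. Also $Df(W/s)[W/s]$ has singular values $|xf'(x)|$ with $x\in\sigma(W/s)$, so its Frobenius norm is at most $\epsilon\sqrt d$. For every number $t$ with $|t|\le\|Z\|$, it follows that
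$$\big\|s^{-1}Df(W/s)[Z-tW/s]\big\|\le\frac{\epsilon(1+\sqrt d)}{\sigma_{\min}(W)}\|Z\|\le\delta\kappa\|Z\|.\tag{14}$$

Since $Q$ is scale invariant, (12) and (14) show that $J-DQ$ has norm at most $\delta\kappa$. Along a segment with direction $Z$, the function $s$ is Lipschitz, with derivative at most $\|Z\|$ in absolute value almost everywhere. Integrating (14) shows that $f(W/s)$ changes by at most $\delta\kappa\|Z\|$. These bounds prove (R2). As $DQ$ is self-adjoint, they also give
$$\|S(\Delta_l)\|\le\eta\delta\kappa_l\|G_l\|.$$

Now suppose that the stated spectral bounds and $\|W_r\|_2\le\tau_r$ hold up to step $K$. Lemma 3 applies, and it gives $\|W_r(K+1)\|_2\le\tau_r$.

By Claim 3.2, each step lowers $\sigma_{\min}(W_l)$, and raises $\max\{1,\sigma_{\max}(W_l)\}$, by at most $\|S(\Delta_l)\|+\|\Delta_l\|^2$. By (13) and $E_0\le M$, these amounts sum to at most
$$\frac{4\kappa_lME_0}\beta+\frac{E_0^2}\beta\le\frac1{64\kappa_l}+\frac1{256\kappa_l^2}<\frac1{4\kappa_l}.$$
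This closes the induction. The degree bound follows from Claim 5.1, since $\beta/\mu\ge\max\{L,\kappa_l\}$. Substituting the constants into $\beta/\mu$ gives (11). □

## 6 Lower Bounds: Degree and Number of Iterations

This section tests Corollary 1 and Theorem 3 on linear networks with all widths equal to $3$ and $r=1$. Say that an instance is *slow up to $T$* if $\|e(k)\|>\frac12\|e(0)\|$ for all $k\le T$.

**Theorem 4** *Fix any stepsize $\eta>0$. The following hold with or without SN at every step. In both statements $\|W_l(0)\|_2=1$ for $l\ge2$, and $E_0>0$ can be arbitrarily small.*

*(a) Let $g_2,\dots,g_L$ be any nonzero odd polynomials of degree at most $q$, and let $\kappa>1$. Some instance with $X=I$, $W_1(0)=0$ and $\kappa_l\le\kappa$ is slow up to*
$$\frac18\exp\Big((L-1)\Big(\frac{\kappa-1}{\kappa+1}\Big)^q\Big).$$

*(b) Let $\kappa_l>1$ and $\kappa_X,R\ge1$, and take the polynomials of Corollary 1. Some instance with these layer condition numbers, $\kappa(X)=\kappa_X$ and $\|W_1(0)\|_2=R$ is slow up to $\frac1{12}\kappa_X^2R^2\sum_{l\ge2}\kappa_l^2$.*

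**Remark 4:** If $q\le\frac{\kappa-1}4\log L$, the bound in (a) is at least $\frac18\exp((L-1)/\sqrt L)$. Thus, for $2\le\kappa\le L$, the degree $O(\kappa\log L)$ in Remark 2 has the smallest order that permits a bound polynomial in depth. Part (b) matches the factor in front of the logarithm in (11).

**Proof of Theorem 4:** Let $\mathcal K$ be the neural tangent kernel at $\theta(0)$, that is, the Jacobian of $F$ composed with its adjoint. Suppose $\mathcal KZ=\lambda Z$, and choose the labels so that $e(0)=tZ$. In both constructions we check that, for each fixed $k$,
$$e(k)=t(1-\eta\lambda)^kZ+O(t^2)\qquad(t\to0).\tag{15}$$

Suppose $\mathcal K$ has eigenvalues $\lambda_+>0$ and $\lambda_-\le\lambda_+/\Lambda$. If $\eta\lambda_+\ge2$, then $|1-\eta\lambda_+|\ge1$. Otherwise $\eta\lambda_-\le2/\Lambda$, so $(1-\eta\lambda_-)^k\ge3/4$ for $k\le\Lambda/8$. In either case, (15) with small $t$ gives an instance that is slow up to $\Lambda/8$. Below, $E_{ij}$ denotes a matrix unit.

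*(a)* Let $x_l^+$ and $x_l^-$ maximize and minimize $|g_l|$ on $[1/\kappa,1]$. Take $W_l(0)=\operatorname{diag}(1,x_l^+,x_l^-)$. For $l\ge2$, the gradient $G_l$ contains both $e$ and $W_1$ as factors. By induction on $k$, these two factors are $O(t)$ and the layers $l\ge2$ move by $O(t^2)$. The layer maps are locally Lipschitz, so (15) holds. The eigenvectors $E_{22}$ and $E_{33}$ have eigenvalues $\lambda_\pm=\prod_{l\ge2}g_l(x_l^\pm)^2$.

Put $\omega_l=1-g_l(x_l^-)^2/g_l(x_l^+)^2$. The polynomial $1-g_l(\sqrt y)^2/g_l(x_l^+)^2$ has degree at most $q$ in $y$. It equals $1$ at $y=0$ and lies in $[0,\omega_l]$ on $[\kappa^{-2},1]$. A polynomial of degree at most $q$ that is bounded by $1$ on $[-1,1]$ is bounded outside that interval by $|T_q|$, where $T_q$ is the Chebyshev polynomial. After an affine change of variable, this gives
$$1\le\omega_l\,T_q\Big(\frac{\kappa^2+1}{\kappa^2-1}\Big)\le\omega_l\Big(\frac{\kappa+1}{\kappa-1}\Big)^q.$$
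Since $\lambda_-/\lambda_+\le\exp(-\sum_{l\ge2}\omega_l)$, part (a) follows.

*(b)* Take
$$X=\operatorname{diag}(1/\kappa_X,1,1),\qquad W_1(0)=\operatorname{diag}(0,R,R),\qquad W_l(0)=\operatorname{diag}(1,1/\kappa_l,1/\kappa_l).$$
The top singular values of the PC layers are simple, so $F$ is smooth near $\theta(0)$. Taylor expansion gives (15). Put $y_l=g_l(1/\kappa_l)$ and $y=\prod_{l\ge2}y_l\ge7/8$.

In the direction $E_{11}$ only $W_1$ receives a gradient, and the eigenvalue is $\kappa_X^{-2}$.

In the direction $\Omega=E_{23}-E_{32}$ we have $G_1=y\Omega$ and $G_l=(yR/y_l)\Omega$. Differentiating $g_l(\exp(t\Omega)W_l)=\exp(t\Omega)g_l(W_l)$ gives $Dg_l[\Omega]=\kappa_ly_l\Omega$. The SN corrections in $J_l$ and $J_l^*$ vanish, because $\Omega$ has zero diagonal. The eigenvalue is therefore $y^2(1+R^2\sum_{l\ge2}\kappa_l^2)$. We may take $\Lambda=\frac34\kappa_X^2R^2\sum_{l\ge2}\kappa_l^2$. □

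## 7 Proofs of Technical Claims

**Proof of Claim 3.1:** Let $\mathcal H(W)=\begin{pmatrix}0&W\\W^T&0\end{pmatrix}$. Its eigenvalues lie in the three sets $I$, $-I$ and $\{0\}$. Choose a smooth odd function that agrees with $f$ near $I$ and vanishes near $0$, and call it $f$ again. The usual function of a symmetric matrix then satisfies $f(\mathcal H(W))=\mathcal H(f(W))$.

We use the Daleckii–Krein formulas (Bhatia, 1997, Section V.3). In an eigenbasis of a symmetric matrix, the first and second derivatives of $f$ in a symmetric direction $Z$ have entries
$$f[\lambda_i,\lambda_j]Z_{ij}\qquad\text{and}\qquad2\sum_kf[\lambda_i,\lambda_k,\lambda_j]Z_{ik}Z_{kj}.$$

Each first divided difference is zero, an average of $f'$ over part of $I$, or a convex combination of values $f(x)/x$ with $x\in I$. It is thus at most $m_1$ in absolute value. The first formula now gives self-adjointness and the norm bound. Evaluating it on the eigenvectors $(u_i,v_i)/\sqrt2$ gives (3).

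A second divided difference with all nodes in one of the three sets is bounded by $\frac12\max_I|f''|$. Otherwise two nodes are at least $x_0$ apart, and it is bounded by $2m_1/x_0$. The second derivative therefore has norm at most $2m_2\|Z\|^2$. Taylor's formula and $\|\mathcal H(\Delta)\|=\sqrt2\|\Delta\|$ give the remainder bound. □

**Proof of Claim 3.2:** The Fan–Hoffman inequality says that the $i$-th largest singular value of a square matrix is at least the $i$-th largest eigenvalue of its symmetric part (Bhatia, 1997, Section III.5). Hence, for all $i$,
$$\sigma_i(W+\Delta)\ge\sigma_i(U^T(W+\Delta)V)\ge\lambda_i(N)>0.$$
Write $W+\Delta=UNV^T+\Delta_0$, where $\Delta_0=\Delta-US(\Delta)V^T$. The two terms are orthogonal and $\|\Delta_0\|\le\|\Delta\|$. Therefore
$$\sum_i\big(\sigma_i(W+\Delta)^2-\lambda_i(N)^2\big)\le\|\Delta\|^2.$$
Every summand is nonnegative, so the first is at most $\|\Delta\|^2$. □

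**Proof of Claim 3.3:** If $A$ has at least as many rows as columns, then $\|AZ\|\ge\sigma_{\min}(A)\|Z\|$. This applies to $A_l$ for $l<r$ and to $A_l^T$ for $l>r$.

In case (i), $G_r=A_{r+1}^T\cdots A_L^T\,eX^T\,A_1^T\cdots A_{r-1}^T$. The rows of $e$ lie in the row space of $X$, so $\|eX^T\|\ge\mu_0\|e\|$.

In case (ii), let $Z_l$ be the preactivations. Then $G_1=\Gamma_1X^T$, where $\Gamma_L=e$ and $\Gamma_l=\phi'(Z_l)\odot(A_{l+1}^T\Gamma_{l+1})$. Thus $\|\Gamma_l\|\ge\alpha\sigma_{\min}(A_{l+1})\|\Gamma_{l+1}\|$ and $\|G_1\|\ge\mu_0\|\Gamma_1\|$. □

**Proof of Claim 5.1:** Define
$$\psi(x)=1+2\,\frac{a^2/4-x^2}{4-a^2/4},\qquad p(x)=(x^2-a^2)^2(x^2-1)^2\,T_j(\psi(x))^2,\qquad g(x)=\frac{\int_0^xp}{\int_0^1p}.$$
Then $g$ is odd and increasing, has degree $4j+9$, and satisfies $g(1)=1$. Its derivative has zeros of order at least two at $a$ and $1$.

On $[0,a/4]$ we have $\psi\ge1+3a^2/32\ge\cosh(a/4)$, so $p\ge a^4\exp(ja/2)/8$. Hence $\int_0^1p\ge a^5\exp(ja/2)/32$.

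On $[a/2,2]$ we have $|\psi|\le1$, so $|p|\le144$. By Markov's inequality, differentiating a polynomial of degree $m$ on an interval of length at least $1$ multiplies its maximum modulus by at most $2m^2$. The first three derivatives of $g$ are therefore $O((j+2)^4a^{-5}\exp(-ja/2))$ on $[a/2,2]$. This is at most $\epsilon$ for some $j=O(a^{-1}\log\frac1{a\epsilon})$. □

**Proof of Claim 5.2:** Consider the weights $A_l+tP_l$ for $0\le t\le1$. Let $Z_l$ be the preactivations, with $H_l=\phi(Z_l)$ and $H_0=X$. Put
$$z_l=\|P_l\|/\tau_l,\qquad M_l=\tau_0\prod_{i=1}^l\tau_i\big(1+\tfrac1{4L}+z_i\big).$$
Then $\|H_l\|_2\le M_l\le M_L\le2M$. In the nonlinear case this follows by bounding Frobenius norms.

From $\dot Z_l=P_lH_{l-1}+(A_l+tP_l)\dot H_{l-1}$ we get
$$\|\dot H_l\|\le\|\dot Z_l\|\le M_l(z_1+\dots+z_l).$$
So $\|\dot F\|\le2Mz$. Varying one layer at a time gives the bound on $G_l$.

Next, $\ddot Z_l=2P_l\dot H_{l-1}+(A_l+tP_l)\ddot H_{l-1}$ and $\|\ddot H_l\|\le\|\ddot Z_l\|+\nu\|\dot Z_l\|^2$. Hence $\ddot Z_1=0$ and, for $l\ge2$,
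$$\frac{\|\ddot Z_l\|}{M_l}\le\frac{\|\ddot Z_{l-1}\|}{M_{l-1}}+2z_l\sum_{i<l}z_i+2\nu Mz^2.$$
Summing gives $\|\ddot F\|\le2M(1+2L\nu M)z^2$.

The change in loss is $\langle e,F(1)-F(0)\rangle+\frac12\|F(1)-F(0)\|^2$. It is therefore at most
$$\sum_l\langle G_l,P_l\rangle+E_0M(1+2L\nu M)z^2+2M^2z^2\le\sum_l\langle G_l,P_l\rangle+2Bz^2.\qquad\square$$
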